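# A Short Convergence Proof for the Yuan–Stoer Subspace Algorithm on Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yuan and Stoer proved a global convergence theorem for their two-dimensional subspace algorithm. It assumes a convex objective function with bounded Hessian, Wolfe line searches, and a two-sided bound on the determinant of the quadratic model. We give a shorter, direct proof under the same assumptions. Completing a square shows that, while the gradients stay away from zero, each step after the first reduces the objective function by at least a constant times the ratio of two successive secant curvatures. These curvatures are bounded above, and the theorem follows. A separate argument shows that the lower bound on the determinant can be weakened to positivity.

**Key words:** unconstrained optimization, conjugate gradient, subspace, global convergence.

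## 1. Introduction

A line search method for the problem

$$\min_{x\in\mathbb R^n} f(x) \tag{1.1}$$

moves from $x_k$ to $x_{k+1}=x_k+\alpha_kd_k$, where $d_k$ is a descent direction and $\alpha_k>0$. We write $\|\cdot\|$ for the Euclidean norm and put

$$g_k=\nabla f(x_k),\qquad s_k=x_{k+1}-x_k,\qquad y_k=g_{k+1}-g_k,\qquad a_k=-g_k^Ts_k>0 .$$

In this notation the Wolfe conditions, with constants $0<b_1<b_2<1$, are

$$f(x_k)-f(x_{k+1})\ge b_1a_k,\qquad s_k^Ty_k\ge(1-b_2)a_k . \tag{1.2}$$

Yuan and Stoer [10] generalized the conjugate gradient method by letting $d_{k+1}$ minimize a quadratic model on the span of $g_{k+1}$ and $s_k$. The model has one free parameter $\rho_k$. Their main result, [10, Theorem 3.2], concerns a convex $f$ with bounded Hessian. It says that, under (1.2) and a two-sided bound on the determinant of the model, the algorithm stops at a stationary point, or $\liminf\|g_k\|=0$, or $f(x_k)\to-\infty$. Their proof derives Zoutendijk's series condition and contradicts it by estimating the terms of a closed formula for $d_{k+1}$.

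Other choices of $\rho_k$ and modified algorithms were later studied by Dai and Kou [2], by Liu and Liu [6], and in [7]. Lapucci et al. [5] gave a short analysis under uniform eigenvalue bounds on the scaled $2\times2$ model matrix. For the model of [10], such bounds would keep the secant curvature

$$\lambda_k=s_k^Ty_k/\|s_k\|^2 \tag{1.3}$$

away from zero, which the theorem does not assume. We know of no proof of the theorem in its full generality other than the original one.

In this paper we obtain the theorem from a single inequality. Under its hypotheses, and while $\|g_k\|\ge\delta>0$, there is a constant $\gamma>0$ such that

$$f(x_k)-f(x_{k+1})\ge\gamma\,\frac{\lambda_{k-1}}{\lambda_k},\qquad k\ge2 . \tag{1.4}$$

A bounded positive sequence cannot keep doubling, so infinitely many steps reduce $f$ by at least $\gamma/2$. The whole proof consists of Section 2 and the proof of Theorem 3.2, and it quotes no result from [10]. Theorem 3.3 is a supplement. It relaxes the determinant condition and also covers the nonconvex result of [10].

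## 2. The Model on $Span(g_{k+1},s_k)$

In this section we recall the search direction of [10] and bound the ratio

$$t_k=\frac{\|d_k\|}{-g_k^Td_k}=\frac{\|s_k\|}{a_k}. \tag{2.1}$$

Fix $k$, and write $g,s,y,d$ for $g_{k+1},s_k,y_k,d_{k+1}$. We assume $g\ne0$ and $s^Ty>0$.

If $g$ and $s$ are collinear, the direction is

$$d=-\frac{g^Ts}{s^Ty}\,s . \tag{2.2}$$

This is a negative multiple of $g$, so it is a descent direction and $t_{k+1}=1/\|g\|$.

Otherwise a number $\rho=\rho_k$ is chosen so that

$$\Delta=\Delta_k=\rho\,s^Ty-(g^Ty)^2>0 . \tag{2.3}$$

In particular $\rho>0$. The direction is $d=\mu g+\nu s$, where $(\mu,\nu)$ minimizes

$$\mu\|g\|^2+\nu\,g^Ts+\tfrac12\left(\rho\mu^2+2\mu\nu\,g^Ty+\nu^2s^Ty\right).$$

Equivalently,

$$\rho\mu+\nu\,g^Ty=-\|g\|^2,\qquad \mu\,g^Ty+\nu\,s^Ty=-g^Ts . \tag{2.4}$$

Let $q=-g^Td$. Multiplying the two equations by $\mu$ and $\nu$ and adding gives $q=\rho\mu^2+2\mu\nu\,g^Ty+\nu^2s^Ty$. We complete the square and use the first equation again:

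$$\rho q=(\rho\mu+\nu\,g^Ty)^2+\Delta\nu^2=\|g\|^4+\Delta\nu^2 . \tag{2.5}$$

Hence $q>0$, so $d$ is a descent direction, and $(\rho q)^2\ge4\|g\|^4\Delta\nu^2$.

Let $w$ be the component of $s$ orthogonal to $g$. Then $\|w\|\le\|s\|$ and

$$d=-\frac{q}{\|g\|^2}\,g+\nu w . \tag{2.6}$$

Pythagoras' theorem now gives

$$t_{k+1}^2=\frac1{\|g\|^2}+\frac{\nu^2\|w\|^2}{q^2}\le\frac1{\|g\|^2}+\left(\frac{\rho}{\|g\|^2}\right)^2\frac{\|s\|^2}{4\Delta}. \tag{2.7}$$

## 3. Algorithm and Convergence Proof

The algorithm of [10], with its stopping tolerance set to zero, can be stated as follows.

**Algorithm 3.1**

*Step 1. Take $x_1$, constants $0<b_1<b_2<1$, and any $d_1$ with $g_1^Td_1<0$. Put $k=1$.*

*Step 2. Find $\alpha_k>0$ for which $x_{k+1}=x_k+\alpha_kd_k$ satisfies (1.2). Stop if $g_{k+1}=0$.*

*Step 3. If $g_{k+1}$ and $s_k$ are collinear, take $d_{k+1}$ from (2.2) and go to Step 5.*

*Step 4. Choose $\rho_k$ with $\Delta_k>0$, and take $d_{k+1}=\mu g_{k+1}+\nu s_k$ from (2.4).*

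*Step 5. Increase $k$ by one and return to Step 2.*

If $d_k$ is a descent direction, then $s_k^Ty_k>0$ by (1.2), and Section 2 shows that $d_{k+1}$ is a descent direction too. As in [10], each line search is understood to return a step; one exists whenever $f$ is bounded below on the search ray. Conditions on $\rho_k$ or $\Delta_k$ refer only to iterations that use Step 4.

**Theorem 3.2** (Yuan and Stoer) *Let $f$ be convex and twice differentiable, with $\|\nabla^2f(x)\|\le L$ for all $x$. Suppose that there are positive constants $\hat\delta$ and $\hat M$ such that, for all $k$,*

$$\hat\delta\min[1,\|g_{k+1}\|]\,s_k^Ty_k\le\Delta_k\le\hat M\,s_k^Ty_k . \tag{3.1}$$

*Then Algorithm 3.1 stops at a stationary point, or $\liminf_{k\to\infty}\|g_k\|=0$, or $f(x_k)\to-\infty$.*

**Proof** If the first two alternatives fail, there is $\delta\in(0,1]$ with $\|g_k\|\ge\delta$ for all $k$. We show that the third holds.

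We have $y_k=H_ks_k$, where $H_k=\int_0^1\nabla^2f(x_k+\tau s_k)\,d\tau$ is symmetric with eigenvalues in $[0,L]$. Therefore

$$0<\lambda_k\le L,\qquad \|y_k\|^2=s_k^TH_k^2s_k\le L\,s_k^Ty_k . \tag{3.2}$$

Put $K=L+\hat M/\delta^2$. By (3.1) and (3.2),

$$\rho_k\le\hat M+\frac{(g_{k+1}^Ty_k)^2}{s_k^Ty_k}\le K\|g_{k+1}\|^2,\qquad \Delta_k\ge\hat\delta\delta\,\lambda_k\|s_k\|^2 .$$

Inserting these bounds in (2.7) gives

$$t_{k+1}^2\le\frac1{\delta^2}+\frac{K^2}{4\hat\delta\delta\lambda_k}\le\frac C{\lambda_k},\qquad\text{where } C=\frac L{\delta^2}+\frac{K^2}{4\hat\delta\delta}. \tag{3.3}$$

This also holds in the collinear case, where $t_{k+1}\le1/\delta$.

Let $\gamma=b_1(1-b_2)/C$. For $k\ge2$, the Wolfe conditions (1.2) and the bound (3.3) yield

$$f(x_k)-f(x_{k+1})\ge b_1(1-b_2)\frac{a_k^2}{s_k^Ty_k}=\frac{b_1(1-b_2)}{\lambda_kt_k^2}\ge\gamma\,\frac{\lambda_{k-1}}{\lambda_k}. \tag{3.4}$$

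Since $0<\lambda_k\le L$, we have $\lambda_k\le2\lambda_{k-1}$ for infinitely many $k$. Each such step reduces $f$ by at least $\gamma/2$, and no step increases $f$. Hence $f(x_k)\to-\infty$. QED

The remaining result is not needed for the proof above. Its case (a) keeps only a consequence of the upper bound in (3.1), and its case (b) is the nonconvex result [10, Theorem 3.3].

**Theorem 3.3** *Let $f$ be twice differentiable, with $\|\nabla^2f(x)\|\le L$ for all $x$. The conclusion of Theorem 3.2 holds under either of the following conditions:*

*(a) $f$ is convex, and $\rho_k\le M(1+\|g_{k+1}\|^2)$ for some constant $M$ and all $k$;*

*(b) $s_k\to0$ and $\rho_kg_{k+1}^Ts_k\to0$.*

**Proof** Suppose that the conclusion fails. Then $\|g_k\|\ge\delta>0$ for all $k$, and $f(x_k)$ is bounded below. Thus $a_k\to0$ by (1.2).

We first show that $y_k\to0$. In case (b) this follows from $\|y_k\|\le L\|s_k\|$. In case (a), put $z=x_{k+1}-y_k/L$. Convexity and the Hessian bound give

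$$f(x_k)-a_k-\frac{g_k^Ty_k}{L}\le f(z)\le f(x_{k+1})-\frac{g_{k+1}^Ty_k}{L}+\frac{\|y_k\|^2}{2L}.$$

Since $f(x_{k+1})\le f(x_k)$, it follows that $\|y_k\|^2\le2La_k\to0$.

Let $\kappa=1/(1-b_2)$ and use the notation of Section 2. By (1.2),

$$a_k\le\kappa\,s^Ty,\qquad |g^Ts|=|s^Ty-a_k|\le\kappa\,s^Ty . \tag{3.5}$$

The first inequality implies $t_k\ge1/(\kappa\|y_k\|)$, so $t_k\to\infty$.

Now consider an iteration that uses Step 4, with $k$ large. The second equation of (2.4) says that $y^Td=-g^Ts$. Hence (2.6) and (3.5) give

$$\nu\,y^Tw=\frac{q\,g^Ty}{\|g\|^2}-g^Ts,\qquad y^Tw=s^Ty-\frac{(g^Ts)(g^Ty)}{\|g\|^2}\ge\left(1-\frac{\kappa\|y\|}{\delta}\right)s^Ty\ge\frac{s^Ty}2 .$$

We have $q\ge\|g\|^4/\rho$ by (2.5), and $\|w\|\le\|s\|=a_kt_k$. So (2.6) yields

$$t_{k+1}\le\frac1\delta+\frac{|\nu|\,\|s\|}{q}\le\frac1\delta+2\left(\frac{\kappa\|y\|}{\delta}+\frac{a_k\,\rho\,|g^Ts|}{s^Ty\,\|g\|^4}\right)t_k . \tag{3.6}$$

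By (3.5), the last fraction is at most $\kappa M(\delta^{-4}+\delta^{-2})a_k$ in case (a), and at most $\kappa\delta^{-4}\rho|g^Ts|$ in case (b). The coefficient of $t_k$ therefore tends to zero. Thus $t_{k+1}\le1/\delta+t_k/2$ for all large $k$, including the collinear iterations. This makes $t_k$ bounded, a contradiction. QED

## 4. Discussion

The simplification in Theorem 3.2 has two sources.

First, (2.5) is the descent estimate $q\ge\|g\|^4/\rho$ of [10, (3.9)] with its remainder $\Delta\nu^2$ retained. This remainder controls the whole component of $d$ orthogonal to $g$. The closed formula [10, (2.13)], the bound on $|g_{k+1}^Ts_k|$ in [10, (3.10)] and the chain of order estimates [10, (3.11)] are therefore not needed.

Second, the line search estimate (3.4) keeps $\lambda_k$ instead of replacing it by $L$. The curvature that limits the quality of one direction is then the same one that entered the decrease at the previous step. This removes the series conditions [10, (3.5), (3.7), (3.8)] and the asymptotic comparison of $t_{k+1}$ with $t_k$.

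Several ingredients come from earlier work:

- The ratio $t_k$ and the idea of bounding it by data from the previous step are those of [10]. The proof of Theorem 3.3 also follows the outline of the nonconvex proof there.
- The additive form of (2.7) resembles the recurrence for $t_k^2$ used by Dai and Yuan [3] for their conjugate gradient method.
- The second inequality in (3.2) is known from Powell [9], and the estimate at the point $z$ is standard [8, Theorem 2.1.5].
- The first inequality in (3.4) is standard in the analysis of the BFGS method; see, for example, [4, Lemma 2.1].
- Finding many good iterations from a bounded quantity is in the spirit of the trace and determinant arguments of Powell [9] and of Byrd and Nocedal [1].

Because the constants are explicit, the proof also bounds the number of iterations. Assume the hypotheses of Theorem 3.2, let $f\ge f_*$, and suppose that $\|g_k\|\ge\delta$ for $1\le k\le N$, where $0<\delta\le1$. Summing (3.4) over $2\le k\le N$ and using $r\ge1+\log r$, as in [1, 4], we get

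$$N\le1+\log\frac L{\lambda_1}+\frac{f(x_1)-f_*}{\gamma}. \tag{4.1}$$

The right-hand side is $O(\delta^{-5})$ as $\delta\to0$. We do not claim that this exponent is sharp.

Finally, the two rules tested numerically in [10], namely its formulas (2.20) and (4.2), are

$$\rho=\frac{(g^Ty)^2}{s^Ty}+\lambda_k\|w\|^2\frac{\|g\|^2}{\|s\|^2}\qquad\text{and}\qquad\rho=\frac{(g^Ty)^2}{s^Ty}+\max\left[\frac{(g^Ty)^2}{s^Ty},\,0.1\|g\|^2\right].$$

Both give $\Delta>0$ in the noncollinear case. For a convex $f$ with Hessian bounded by $L$, both satisfy $\rho\le(2L+0.1)\|g\|^2$ by (3.2). Theorem 3.3(a) therefore applies to Algorithm 3.1 with either rule, with no need to verify (3.1).
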